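# A SHORT PROOF OF THE POLYLOG-TIGHT LOWER BOUND FOR STEP-SIZE ACCELERATION OF GD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) showed that gradient descent with a predefined nonnegative step-size schedule needs $\Omega(\kappa^{\nu}(\log\kappa)^{-\gamma_*}\log(1/\varepsilon))$ iterations on smooth strongly convex functions with condition number $\kappa$, where $\nu\approx0.786$ and $\gamma_*\approx0.322$. The original proof and the proof of the sharper bound of Jeong & Hong (2026) each take more than forty pages. We give a self-contained proof of a few pages, with the same exponents, for every $\kappa\ge2$ and every horizon. Checkpoints are chosen by a greedy rule and analyzed by one induction. The long portions of the schedule, where strong convexity causes the most trouble, are all handled by one chain of springs.

## 1 INTRODUCTION

How hard is it to *prove* that no step-size schedule substantially beats the Silver schedule? On smooth strongly convex functions with condition number $\kappa$, the Silver schedule brings *gradient descent* (GD) to relative accuracy $\varepsilon$ in $O(\kappa^{\nu}\log(1/\varepsilon))$ iterations, where $\nu\approx0.786$ (Altschuler & Parrilo, 2025). The classical lower bound has exponent $1/2$ (Nemirovsky & Yudin, 1983). Several recent papers show that $\nu$ is the correct exponent for predefined schedules.

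These proofs are long because they must do two things at once. The hard function must be almost perfectly efficient at every scale of step size, since a constant loss per scale changes the exponent. It must also survive arbitrarily long runs of steps, during which strong convexity drags the iterate toward the minimizer. We give a short, separate argument for each task.

### 1.1 Problem Setup

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient ($L$-smooth) on finite-dimensional Euclidean spaces, and let $\kappa=L/\mu$. Given $\boldsymbol\eta_{1:N}\in[0,\infty)^N$ and $f\in\mathcal F_{\mu,L}$ with minimizer $\boldsymbol x^\star$, GD and its relative squared distance are

$$\boldsymbol x_t=\boldsymbol x_{t-1}-\eta_t\nabla f(\boldsymbol x_{t-1}),\qquad R_D=\|\boldsymbol x_N-\boldsymbol x^\star\|^2/\|\boldsymbol x_0-\boldsymbol x^\star\|^2 .$$

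We write $x^{(i)}$ for the coordinates of $\boldsymbol x$, put $a_+=\max\{a,0\}$, and set

$$\rho=1+\sqrt2,\qquad \alpha=\log_2\rho,\qquad \nu=1/\alpha,\qquad \gamma_*=\frac{\pi^2\nu}{8\sqrt2\,\rho\log\rho}.$$

The only outside results we use are two textbook facts.

- **(F1)** A differentiable convex $f$ is $L$-smooth if and only if $\langle\nabla f(\boldsymbol x)-\nabla f(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle\le L\|\boldsymbol x-\boldsymbol y\|^2$ for all $\boldsymbol x,\boldsymbol y$. Its gradient is then $1/L$-cocoercive (Nesterov, 2018, Theorem 2.1.5), so $\boldsymbol x\mapsto\boldsymbol x-h\nabla f(\boldsymbol x)$ is nonexpansive for $0\le h\le2/L$.
- **(F2)** The projection onto a nonempty compact convex set $\mathcal C$ is the gradient of a convex 1-smooth function (Moreau, 1965). A point $\boldsymbol g\in\mathcal C$ equals $\operatorname{proj}_{\mathcal C}(\boldsymbol y)$ if and only if it maximizes $\langle\boldsymbol y-\boldsymbol g,\cdot\rangle$ over $\mathcal C$.

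### 1.2 Our Contributions

We give a new proof of the main theorem of Anonymous (2026), at its full strength.

**Theorem 1.1 (Rate lower bound).** *For some absolute constant $C>0$, the following holds. Given $\kappa=L/\mu\ge2$, $N\ge1$, and $\boldsymbol\eta_{1:N}\in[0,\infty)^N$, one can find $f\in\mathcal F_{\mu,L}$ and $\boldsymbol x_0\ne\boldsymbol x^\star$ with*

$$R_D\ \ge\ \exp\left[-CN\kappa^{-\nu}(\log\kappa)^{\gamma_*}\right].$$

Taking logarithms gives the iteration complexity.

**Corollary 1.2 (Complexity lower bound).** *Let $\kappa\ge2$ and $0<\varepsilon<1$. A nonnegative schedule that ensures $R_D\le\varepsilon$ throughout $\mathcal F_{\mu,L}$ has length at least $C^{-1}\kappa^\nu(\log\kappa)^{-\gamma_*}\log(1/\varepsilon)$.*

Three ingredients, which are new to our knowledge, make the proof short.

1. **Greedy checkpoint selection (Lem. 3.5).** We split an interval at its largest step whenever its step sum exceeds a budget. With the right induction hypothesis, the analysis is the inequality $x\le e^{x-1}$. This replaces the submodularity and extremal-schedule analysis in Appendix A of the original proof.
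2. **A recentered transfer (Lem. 3.3).** We shift the prescribed gradients so that the quadratic term acts as if centered at the turning point of the trajectory. The local construction then has no matching equation to solve.
3. **A spring relay (Lem. 4.1).** One construction crosses any run between two large steps, whatever its length. This removes the need for windows, gap repairs, exceptional and controlled transfers, coupled phases, and Brouwer's theorem.

### 1.3 Related Work

For smooth convex functions, Ma & Chen (2026) introduced *checkpoints*, selected steps at which the trajectory enters a new coordinate. Jung et al. (2026) realized them by a chain of two-dimensional components. They bounded the resulting recursive cost by studying extremal schedules. Ye & Liu (2026) reached the Silver exponent by *bending* the local trajectory, which they construct backward and realize through a projection. Our Def. 3.1 and Lem. 3.2 follow their framework. Jeong & Hong (2026) attribute to Bell a convex lower bound with logarithmic exponent $0.40998\approx\alpha\gamma_*$.

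Under strong convexity, Liu & Ye (2026) obtained the complexity $\kappa^{\nu-o(1)}\log(1/\varepsilon)$, and Anonymous (2026) proved Thm. 1.1. Both repeat the schedule periodically, as we do. From the latter paper we also borrow the logarithmic spiral (which it credits to a suggestion of Ye & Liu), the radial estimate along it, and the idea of a budget with a slowly varying exponent. Our inequality (A.1) is equivalent to its Lemma A.9. We prove everything we borrow.

The strongest known result is due to Jeong & Hong (2026), who remove the logarithmic factor and allow negative steps. We recover neither improvement. Their proof integrates a stability estimate over step-size thresholds and builds an additional trajectory on four consecutive intervals. We adopt its outer reduction: count the large steps at the worst threshold, then average over scalar quadratics. Counts of large steps appear earlier in Tsai et al. (2026).

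Jeong & Hong also cut the schedule in decreasing order of step size, which produces the Cartesian tree of Vuillemin (1980). They stop at a common threshold, whereas we stop each branch according to its own budget. Finally, our springs are a one-sided version of the tridiagonal quadratic of Nesterov (2018).

## 2 PROOF OF THE MAIN RESULT

We derive Thm. 1.1 from one lemma, which is proved in Secs. 3 & 4.

Multiplying $f$ by $4/L$ and the steps by $L/4$ does not change the iterates, so we take $L=4$ and $\mu=4/\kappa$. Define

$$\Lambda=\frac1{8\mu}=\frac\kappa{32},\qquad k(\lambda)=\#\{1\le t\le N:\eta_t\ge\lambda\},\qquad M=\max_{0<\lambda\le\Lambda}\lambda^\nu k(\lambda).$$

The maximum is attained, either at $\Lambda$ or at one of the step sizes. Since $1/(1-\nu)<5$,

$$\sum_{t=1}^N\min\{\eta_t,x\}=\int_0^xk(\lambda)\,d\lambda\le5Mx^{1-\nu}\qquad(0<x\le\Lambda).\tag{2.1}$$

**Lemma 2.1 (Many large steps force expansion).** *There is an absolute constant $K$ such that, if $M>KN(\log\kappa)^{\gamma_*}$, then $R_D>1$ for some $f\in\mathcal F_{\mu,4}$ and $\boldsymbol x_0\neq\boldsymbol x^\star$.*

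*Proof of Thm. 1.1.* By Lem. 2.1, we may assume $M\le KN(\log\kappa)^{\gamma_*}$. For every $x\ge0$,

$$\int_1^2\log|1-\tau x|\,d\tau\ge-4\min\{8x,1\}.$$

Indeed, for $x\le1/4$ the integrand is at least $-4x$. For $x>1/4$ the integral is at least $\log x+\int_{-1/2}^{1/2}\log|\tau|\,d\tau\ge-1-\log8>-4$.

Take $x=\mu\eta_t$, so that $8x=\eta_t/\Lambda$. Summing over $t$ and using (2.1), we find $\tau\in[1,2]$ with

$$\sum_{t=1}^N\log|1-\tau\mu\eta_t|\ge-20M\Lambda^{-\nu}.$$

The function $f(x)=\tau\mu x^2/2$ lies in $\mathcal F_{\mu,4}$ because $\kappa\ge2$. It has $R_D\ge\exp(-40M\Lambda^{-\nu})$, so $C=40\cdot32^\nu K$ works. □

## 3 COORDINATE CHAINS AND GREEDY CHECKPOINT SELECTION

In this section, Sec. 4.1, and the appendices, we fix an infinite nonnegative schedule and a number $\lambda$ with

$$\lambda\ge\lambda_0,\qquad\mu\le1/(8\lambda),\tag{3.1}$$

where $\lambda_0$ is a sufficiently large absolute constant. By convention, $\eta_0=\lambda$.

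For times $T<T'$, the **interval** $(T,T')$ consists of the steps $\eta_t$ with $T<t<T'$. Its **length** is $n=T'-T$ and its **sum** is $s=\sum_{T<t<T'}\eta_t$. It is a **stretch** if $\eta_T,\eta_{T'}\ge\lambda$ and all its own steps are smaller than $\lambda$.

### 3.1 Passing an Amplitude to a New Coordinate

A **chain** is a function $f(\boldsymbol x)=\frac\mu2\|\boldsymbol x\|^2+\sum_i\Phi_i(\boldsymbol x)$ with finitely many *components* $\Phi_i$. Each component is convex and 1-smooth with $\nabla\Phi_i(\boldsymbol 0)=\boldsymbol 0$, and at most three components depend on any one coordinate. By (F1) and $\mu\le1$, every chain lies in $\mathcal F_{\mu,4}$, with minimizer $\boldsymbol 0$.

We always start GD at $(1,0,\dots,0)$. A coordinate added to a chain therefore starts at zero, and it is included in the quadratic term.

**Definition 3.1.** An amplitude $D>0$ is **reached at time $T$** if there are a chain, with last coordinate $X$, and a level $\ell\ge0$ such that:

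- **(R1)** At most one component depends on $X$. Moreover, $\partial_Xf\le\mu X$ everywhere, with equality wherever $X\ge\ell$.
- **(R2)** Along GD, $X_t\le\ell$ for $t<T$, and $X_T=\ell+D$.
- **(R3)** $\ell\,\eta_T\le\lambda^{1/10}D$.

By (R2), a new component that switches on only when $X>\ell$ does not alter the past. By (R1), the old components can only push $X$ up, and they do not push it at all while $X\ge\ell$. We therefore never need to track the older coordinates. The chain $\mu X^2/2$ with $\ell=0$ reaches amplitude $1$ at time $0$.

New components come from the next lemma. Let $\mathcal H=\{\boldsymbol g\in\mathbb R^2:g^{(1)}\ge0\ge g^{(2)}\}$.

**Lemma 3.2 (Prescribing gradients).** *For every nonempty compact $\Gamma\subset\mathcal H$, there is a convex 1-smooth $\Phi_\Gamma:\mathbb R^2\to\mathbb R$ with $\|\nabla\Phi_\Gamma\|\le\max_{\boldsymbol g\in\Gamma}\|\boldsymbol g\|$ such that:*

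- *(a) $\nabla\Phi_\Gamma(\boldsymbol g+\boldsymbol z)=\boldsymbol g$ if $\boldsymbol z\in\mathcal H$ and $\boldsymbol g\in\Gamma$ maximizes $\langle\boldsymbol z,\cdot\rangle$ over $\Gamma$;*
- *(b) $\nabla\Phi_\Gamma(\boldsymbol y)=\boldsymbol 0$ if $y^{(1)}\le0$ and $\langle\boldsymbol y,\boldsymbol g\rangle\le0$ for all $\boldsymbol g\in\Gamma$;*
- *(c) $\partial_2\Phi_\Gamma(\boldsymbol y)\le0$ for all $\boldsymbol y$, with equality if $y^{(2)}\ge0$.*

*Proof.* Write $\bar{\boldsymbol g}=(g^{(1)},0)$. Let $\mathcal C\subset\mathcal H$ be the convex hull of $\boldsymbol 0$ and all $\boldsymbol g,\bar{\boldsymbol g}$ with $\boldsymbol g\in\Gamma$. By (F2), we can take $\nabla\Phi_\Gamma=\operatorname{proj}_{\mathcal C}$.

Parts (a) and (b) follow from the criterion in (F2). For (a), note that $\langle\boldsymbol z,\boldsymbol g\rangle\ge\langle\boldsymbol z,\bar{\boldsymbol g}\rangle\ge0$ whenever $\boldsymbol z,\boldsymbol g\in\mathcal H$. For (c), the map $\boldsymbol g\mapsto\bar{\boldsymbol g}$ sends $\mathcal C$ into itself. If $g^{(2)}<0\le y^{(2)}$, it strictly decreases the distance to $\boldsymbol y$. □

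Choosing $\Gamma$ to be an arc of a logarithmic spiral with pitch $\zeta$ gives an efficient transfer. Put

$$w(\zeta)=24\,\zeta^{-1}e^{\pi/(2\zeta)}.$$

**Lemma 3.3 (Spiral transfer).** *Let $0<\zeta\le1/4$ with $w(\zeta)\le\lambda^{1/10}$. Suppose that $\eta_T,\eta_{T'}\ge4$ and that $(T,T')$ has sum $s\le\min\{\lambda,\lambda^\nu\eta_T\}$. If $D$ is reached at time $T$, then some*

$$D'\ge D\,e^{-s/\lambda}\,\frac{\eta_{T'}-2}{e^{\pi\zeta/2}(s+2)+w(\zeta)}$$

*is reached at time $T'$.*

The proof is in Appx. B.

### 3.2 Splitting at the Largest Step

An interval of length $n$ receives a budget $U(n)$ for its sum, a pitch $\zeta(n)$, and a bound $W(n)$ for the denominator in Lem. 3.3. Appx. A gives explicit formulas and proves the following properties.

**Lemma 3.4 (Budgets).** *There are an absolute constant $C_0$ and functions $U,W,\zeta$ on $[1,\infty)$, depending on $\lambda$, such that:*

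- *(a) $W$ is increasing and $4n^\alpha\le U(n)\le W(n)$. For $n\le\lambda$, $W(n)\le C_0n^\alpha(\log\lambda)^{\alpha\gamma_*}$.*
- *(b) The pitch $\zeta=\zeta(n)$ satisfies $0<\zeta\le1/4$, $w(\zeta)\le\lambda^{1/10}$, and $e^{\pi\zeta/2}U(n)+w(\zeta)\le W(n)$.*
- *(c) For all $i,j\ge1$,* $\;U(i)+U(j)+\dfrac{W(i)W(j)}{W(i+j)}\le U(i+j)$.

Define the **excess** of an interval $I$ with length $n$ and sum $s$ by

$$E(I)=(s+2-U(n))_+ .$$

We select checkpoints recursively.

- If $E(I)=0$, call $I$ a **gap** and stop.
- Otherwise $s>4n-2$, so $I$ contains a step larger than $4$. Make a largest step of $I$ a **checkpoint**, and apply the rule to the intervals on its two sides.

The **cost** of the resulting selection is

$$V(I)=\frac{\prod_{\text{gaps}}W(\text{length of the gap})}{\prod_{\text{checkpoints }t}(\eta_t-2)} .$$

**Lemma 3.5 (Greedy selection).** *Let $I$ have length $n$, and let $B>0$ be such that every step of $I$ is at most $B+2$. Then*

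$$V(I)\le W(n)\,e^{-E(I)/B}.$$

*In particular, $V(I)\le W(n)$.*

*Proof.* We use induction on $n$. If $E(I)=0$, as is always the case for $n=1$, then $V(I)=W(n)$.

Otherwise, write the selected step as $\beta+2$, where $0<\beta\le B$. Let $I_1,I_2$ be the two sides. Their lengths satisfy $n_1+n_2=n$, and their sums satisfy $s+2=(s_1+2)+(s_2+2)+\beta$. Put $\beta_*=W(n_1)W(n_2)/W(n)$. Lem. 3.4(c) gives

$$E(I)\le E(I_1)+E(I_2)+\beta-\beta_* .$$

Since we selected a largest step, the induction hypothesis applies to both sides with $\beta$ in place of $B$. Using $x\le e^{x-1}$ at $x=\beta_*/\beta$, we get

$$\frac{V(I)}{W(n)}=\frac{V(I_1)V(I_2)}{\beta\,W(n)}\le\frac{\beta_*}\beta\,e^{-(E(I_1)+E(I_2))/\beta}\le e^{-E(I)/\beta}\le e^{-E(I)/B}.\qquad\square$$

**Why the excess?** A checkpoint with $\beta<\beta_*$ is too small to pay for its own split. The rule selects such a checkpoint only when the two sides together exceed their budgets by at least $\beta_*-\beta$. The exponential factor records that they have already saved enough to cover the shortfall.

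### 3.3 A Certificate for Short Stretches

**Proposition 3.6.** *Let $(T,T')$ be a stretch with length $n$ and sum $s$, and suppose $W(n)\le\lambda$. If $D$ is reached at time $T$, then some*

$$D'\ge D\,e^{-s/\lambda}\,\frac{\lambda}{2W(n)}$$

*is reached at time $T'$.*

*Proof.* Apply the selection rule to $I=(T,T')$, and consider a gap $(t,t')$. We check the hypotheses of Lem. 3.3.

Both $\eta_t$ and $\eta_{t'}$ are at least $4$, and the sum of the gap is at most $U(t'-t)\le W(n)\le\lambda$. Next, either $t=T$ or $\eta_t$ was a largest step of an interval containing the gap. In both cases, no step of the gap exceeds $\eta_t$. Since $n^\alpha\le W(n)\le\lambda$, the sum is also at most $n\eta_t\le\lambda^\nu\eta_t$.

Thus Lem. 3.3 applies with pitch $\zeta(t'-t)$, and its denominator is at most $W(t'-t)$ by Lem. 3.4(b). Applying it to the gaps from left to right yields

$$D'\ge D\,e^{-s/\lambda}\,(\eta_{T'}-2)/V(I).$$

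Lem. 3.5 and $\eta_{T'}-2\ge\lambda/2$ finish the proof. □

## 4 JOINING THE STRETCHES INTO ONE HARD FUNCTION

### 4.1 Relaying an Amplitude across an Arbitrary Stretch

During a long stretch, the quadratic term may pull $X$ below its level $\ell$. The old components then act on $X$ again, and we know only the sign of their force. That sign is enough. We attach springs to $X$ and find a linear functional of the iterate that increases steadily, however $X$ is pushed. This functional serves as a clock, which switches on a new component just before the stretch ends.

**Lemma 4.1 (Spring relay).** *Let $(T,T')$ be any stretch, with sum $s$. If $D$ is reached at time $T$, then some $D'\ge D\,e^{-10-8s/\lambda}$ is reached at time $T'$.*

*Proof.* Take $f,X,\ell$ from Def. 3.1. By (R3) and $\eta_T\ge\lambda$, we have $\ell\le D/4$. Put $\theta=1/(2\lambda)\ge4\mu$, and let $J$ be the least integer with $2^J\ge4e^{8\theta s}$.

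**Step 1: attach the springs.** Write $y_0=X$. Add coordinates $y_1,\dots,y_J$ and the single component

$$\frac\theta2(y_0-y_1-\ell)_+^2+\frac\theta2\sum_{j=2}^J(y_{j-1}-y_j)_+^2 .$$

It is convex and $4\theta$-smooth, with $4\theta\le1$. Its gradient vanishes when $X\le\ell$ and the new coordinates are zero, so the run is unchanged through time $T$. Define the forces

$$u_0=\mu X-\partial_Xf,\qquad u_1=\theta(y_0-y_1-\ell)_+,\qquad u_j=\theta(y_{j-1}-y_j)_+\ \ (2\le j\le J),\qquad u_{J+1}=0.$$

They are all nonnegative, using (R1) for $u_0$. A step of size $h<\lambda$ maps $y_j$ to

$$y_j^+=y_j+h(u_j-u_{j+1}-\mu y_j).$$

If all $y_j\ge0$, then $u_{j+1}\le\theta y_j$, and $h(\theta+\mu)\le1$ gives $y_j^+\ge0$. Hence all $y_j$ are nonnegative at times $T\le t<T'$.

**Step 2: find the clock.** For $G_r=\sum_{j=0}^Jr^jy_j$, summation by parts gives

$$G_r^+-G_r=h\Big[u_0+(r-1)\sum_{j=1}^Jr^{j-1}u_j-\mu G_r\Big].\tag{4.1}$$

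Write $G=G_4$ and $H=G_8$. We claim that, for $T\le t<T'$,

$$G(t)\ge D,\qquad H(t)\le e^{8\theta(\eta_{T+1}+\dots+\eta_t)}\,G(t).\tag{4.2}$$

At time $T$ this holds because $G=H=\ell+D$. Suppose it holds at a time $t<T'-1$, and let $h=\eta_{t+1}$. Then $4^Jy_J\le2^{-J}H\le G/4$ and $\ell\le G/4$. Dropping the positive parts in the forces,

$$\sum_{j=1}^J4^{j-1}u_j\ge\theta\Big[(G-4^Jy_J)-\frac{G-y_0}4-\ell\Big]\ge\frac{\theta G}4 .$$

Together with $\mu\le\theta/4$ and $u_j\le\theta y_{j-1}$, this turns (4.1) into

$$G^+\ge G+hu_0+h\theta G/2,\qquad H^+\le(1+8\theta h)H+hu_0 .$$

These inequalities give (4.2) at time $t+1$. They also show that each step $h$ of the stretch increases $G$ by at least $hD/(4\lambda)$.

Let $t_*$ be the first time in $[T,T'-1]$ with $\sum_{t_*<t<T'}\eta_t\le1/2$. Before time $T$ we have $G\le\ell=G(T)-D$. Therefore

$$G(t)\le G(T'-1)-\frac D{8\lambda}\qquad\text{for all }t<t_*.\tag{4.3}$$

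**Step 3: trigger a new coordinate.** The norm of the linear functional $G$ is

$$\omega=\Big(\sum_{j=0}^J16^j\Big)^{1/2}\le2\cdot4^J\le2^7e^{8s/\lambda}.$$

Set $\sigma=D/(32\lambda\omega)$ and $A=G(T'-1)/\omega$, so that $A\ge4\sigma$. Add a last coordinate $Y$ and the component

$$\Phi_\Gamma\big(G/\omega-A+2\sigma,\ Y-2\sigma\big),\qquad\Gamma=\{(\sigma,-\sigma)\}.$$

It is convex and 1-smooth, because $G/\omega$ and $Y$ are orthonormal linear functionals. By Lem. 3.2(b), its gradient vanishes when $Y=0$ and $G/\omega\le A-4\sigma$. This covers the origin. Since $X$ now occurs in at most three components, we still have a chain. By (4.3), the gradient also vanishes at every iterate before $t_*$, so the run is unchanged through time $t_*$.

The remaining steps of the stretch sum to at most $1/2$. Without the new component, each of them is a nonexpansive map by (F1). The new gradient has norm at most $\sqrt2\sigma$. Thus, through time $T'-1$, the new run stays within distance $\sigma$ of the run of Step 2, extended by $Y=0$.

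In particular, $|Y_t|\le\sigma$ for $t<T'$, and $G/\omega\ge A-\sigma$ at time $T'-1$. By Lem. 3.2(a), $\nabla\Phi_\Gamma=(\sigma,-\sigma)$ at that time. With $b=\eta_{T'}\ge\lambda$,

$$Y_{T'}=Y_{T'-1}+b(\sigma-\mu Y_{T'-1})\ge\big(b(1-\mu)-1\big)\sigma\ge2\sigma+b\sigma/2 .$$

Take $\ell'=2\sigma$ and $D'=Y_{T'}-\ell'\ge b\sigma/2$. Then (R2) holds, (R1) follows from Lem. 3.2(c), and (R3) follows from $\ell'b\le4D'$. Finally,

$$D'\ge\frac{\lambda\sigma}2=\frac D{64\,\omega}\ge2^{-13}e^{-8s/\lambda}D\ge e^{-10-8s/\lambda}D.\qquad\square$$

### 4.2 Periodic Assembly and Total Gain

*Proof of Lem. 2.1.* Let $\lambda\le\Lambda$ attain $M$, and put $k=k(\lambda)$. By assumption,

$$k\lambda^\nu=M>KN(\log\kappa)^{\gamma_*}.\tag{4.4}$$

Since $k\le N$, we have $\lambda^\nu>K(\log2)^{\gamma_*}$. So (3.1) holds once $K$ is large.

Repeat $\boldsymbol\eta_{1:N}$ periodically, and let $t_1\ge1$ be the first time with $\eta_{t_1}\ge\lambda$. Lem. 4.1, applied to the stretch $(0,t_1)$, shows that some amplitude is reached at time $t_1$.

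For each $j\ge0$, the period from $t_1+jN$ to $t_1+(j+1)N$ consists of $k$ stretches. Their lengths add up to $N$. By (2.1), their sums add up to at most $5M\lambda^{1-\nu}=5k\lambda$.

At least half of these stretches have length $n\le2N/k$. By (4.4), such a length satisfies $n\le(2/K)\lambda^\nu(\log\kappa)^{-\gamma_*}\le\lambda$. Since $\lambda\le\kappa$, Lem. 3.4(a) gives

$$W(n)\le C_0(2/K)^\alpha\lambda\le e^{-100}\lambda$$

for a large enough absolute $K$. Use Prop. 3.6 on these stretches and Lem. 4.1 on the others. Over each period, the logarithm of the amplitude grows by at least

$$99\cdot\frac k2-10\cdot\frac k2-\frac8\lambda\cdot5k\lambda=\frac{9k}2 .$$

Hence there are chains $f_j\in\mathcal F_{\mu,4}$ whose runs satisfy $\|\boldsymbol x_0\|=1$ and $\|\boldsymbol x_{t_1+jN}\|\to\infty$ as $j\to\infty$.

Suppose that $\boldsymbol\eta_{1:N}$ had $R_D\le1$ on every instance. Applying this $j$ times to $f_j$ would give $\|\boldsymbol x_{jN}\|\le1$. Then $\|\boldsymbol x_{t_1+jN}\|\le\prod_{t=1}^{t_1}(1+4\eta_t)$ for every $j$, a contradiction. □

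## 5 CONCLUSION

The lower bound rests on a dichotomy. A schedule with few large steps is slow on a scalar quadratic, and a schedule with many large steps expands some chain. The same proof covers the relative function value gap and the relative squared gradient norm. If either ratio never exceeds one, the iterates $\boldsymbol x_{jN}$ in Sec. 4.2 stay bounded, and on scalar quadratics both ratios equal $R_D$.

The logarithm has a single source, the factor $e^{\pi\zeta/2}$ in Lem. 3.3. It would be interesting to combine Lem. 3.5 with the four-interval trajectory of Jeong & Hong (2026) and obtain an equally short proof of their sharp bound.

## A CONSTRUCTING THE BUDGETS

*Proof of Lem. 3.4.* Set $\zeta(1)=1/4$. For $n>1$, write $u=\log n$ and set

$$\zeta(n)=\min\Big\{\frac14,\ \frac\pi{2\alpha u}+u^{-3/2}+\frac{20}{\log\lambda}\Big\}.$$

With $c_0=2\sqrt2\,\rho\log2$ and an absolute constant $W_1\ge8$ chosen below, define

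$$\delta=\frac\pi2\zeta+3\zeta^2,\qquad a=\alpha+\frac\delta{c_0},\qquad W(n)=W_1\exp\int_1^n\frac{a(x)}x\,dx,\qquad U=\frac W{1+\delta}.$$

The functions $\zeta,\delta,a$ are nonincreasing, and $0<\delta<1$.

**Part (a).** The function $W$ is increasing, and $W(n)\ge U(n)\ge W_1n^\alpha/2\ge4n^\alpha$. For $1\le u\le\log\lambda$, we have $\zeta=O(1/u)$, so

$$\delta\le\frac{\pi^2}{4\alpha u}+O\Big(u^{-3/2}+\frac1{\log\lambda}\Big).$$

For $n\le\lambda$, integrating in $u$ gives

$$\log\frac{W(n)}{W_1n^\alpha}\le\frac{\pi^2}{4\alpha c_0}\log\log\lambda+O(1),$$

with absolute implied constants. The coefficient equals $\pi^2/(8\sqrt2\,\rho\log\rho)=\alpha\gamma_*$.

**Part (b).** The function $w$ is decreasing, and $\zeta\ge20/\log\lambda$ when $\lambda_0$ is large. Hence $w(\zeta)\le2\lambda^{\pi/40}\log\lambda\le\lambda^{1/10}$.

If $\zeta(n)<1/4$, then $u\ge1$, $\zeta\ge1/u$, and

$$\frac\pi{2\zeta}\le\frac{\alpha u}{1+2\alpha/(\pi\sqrt u)}\le\alpha u-\frac{\sqrt u}2 .$$

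Thus $w(\zeta)/\zeta^2\le24u^3e^{-\sqrt u/2}n^\alpha=O(n^\alpha)$. If $\zeta(n)=1/4$, then $w(\zeta)/\zeta^2$ is an absolute constant. We can therefore fix $W_1$ so that $w(\zeta)\le\zeta^2U(n)$ for all $n$ and $\lambda$. Since $e^{\pi\zeta/2}\le1+\frac\pi2\zeta+2\zeta^2$ for $\zeta\le1/4$,

$$e^{\pi\zeta/2}U+w(\zeta)\le(1+\delta)U=W.$$

**Part (c).** Put $n=i+j$, $p=i/n$, $q=j/n$, $a=a(n)$, and $\delta=\delta(n)$. Monotonicity of $a(\cdot)$ and $\delta(\cdot)$ gives $W(i)\le p^aW(n)$ and $U(i)\le p^aU(n)$, and likewise for $j$ with $q$. It thus suffices to show $p^a+q^a+(1+\delta)(pq)^a\le1$, or equivalently

$$(p^{-a}-1)(q^{-a}-1)\ge2+\delta .$$

Let $r=j/i$, so that $1/p=1+r$ and $1/q=1+1/r$. The Cauchy–Schwarz inequality and $(1+xr)(1+x/r)\ge(1+x)^2$ give

$$\begin{aligned}(p^{-a}-1)(q^{-a}-1)&=a^2\int_0^1(1+xr)^{a-1}dx\int_0^1(1+x/r)^{a-1}dx\\&\ge\Big(a\int_0^1(1+x)^{a-1}dx\Big)^2=(2^a-1)^2.\end{aligned}\tag{A.1}$$

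The function $a\mapsto(2^a-1)^2$ is convex on $[0,\infty)$, with value $2$ and derivative $c_0$ at $\alpha$. Hence $(2^a-1)^2\ge2+c_0(a-\alpha)=2+\delta$. □

## B BUILDING THE SPIRAL TRANSFER

*Proof of Lem. 3.3.* Write $w=w(\zeta)$, $b=\eta_{T'}$, and $m=T'-T-1$. For $1\le j\le m$, put $h_j=\eta_{T+j}$ and $q_j=1-\mu h_j$, and let $Q=\prod_jq_j$. By (3.1) and $s\le\lambda$,

$$Q\ge1-\mu s\ge\max\{7/8,\ e^{-s/\lambda}\}.$$

**Step 1: define the spiral.** For $0\le\varphi\le\Theta:=\arctan(1/\zeta)$, let

$$\boldsymbol e_\varphi=(\sin\varphi,-\cos\varphi),\qquad\boldsymbol e'_\varphi=(\cos\varphi,\sin\varphi),\qquad\boldsymbol v(\varphi)=e^{\zeta\varphi}(\boldsymbol e_\varphi+\zeta\boldsymbol e'_\varphi).$$

Then $\boldsymbol v'(\varphi)=(1+\zeta^2)e^{\zeta\varphi}\boldsymbol e'_\varphi$. So both coordinates of $\boldsymbol v$ increase, from $\boldsymbol v(0)=(\zeta,-1)$ to $\boldsymbol v(\Theta)=(c,0)$, where

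$$\log c=\zeta\Theta+\tfrac12\log(1+\zeta^2)=\frac{\pi\zeta}2-\int_0^\zeta\arctan x\,dx\le\frac{\pi\zeta}2 .$$

Because $\langle\boldsymbol e_\varphi,\boldsymbol e'_\psi\rangle=\sin(\varphi-\psi)$, the point $\boldsymbol v(\varphi)$ maximizes $\langle\boldsymbol e_\varphi,\cdot\rangle$ over the arc. The endpoint $\boldsymbol v(\Theta)$ also maximizes $\langle\boldsymbol v(\Theta),\cdot\rangle$.

**Step 2: solve the interval backward.** We construct points $\boldsymbol z_j=r_j\boldsymbol e_{\varphi_j}+P_j\boldsymbol v(\varphi_j)\in\mathcal H$, for $0\le j\le m$, such that

$$r_j\ge0,\qquad P_j\ge1,\qquad P_j=1\text{ unless }\varphi_j=\Theta,\tag{B.1}$$

$$\boldsymbol z_j=q_j\boldsymbol z_{j-1}-h_j\boldsymbol v(\varphi_{j-1})\qquad(1\le j\le m).\tag{B.2}$$

Start with $\varphi_m=r_m=0$ and $P_m=1$. Given $\boldsymbol z_j$ and an angle $\psi\in[\varphi_j,\Theta]$, expand $\boldsymbol z_j=R(\psi)\boldsymbol e_\psi+P(\psi)\boldsymbol v(\psi)$. Put $\Delta=\psi-\varphi_j$. Taking the inner product with $\boldsymbol e_\psi-\boldsymbol e'_\psi/\zeta$ gives

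$$R(\psi)=r_j\Big(\cos\Delta+\frac{\sin\Delta}\zeta\Big)+(1+\zeta^2)e^{\zeta\varphi_j}\,\frac{\sin\Delta}\zeta,$$

where we used that either $P_j=1$ or $\Delta=0$. Since $(1+\zeta^2)e^{\zeta\varphi_j}\le2$,

$$R(\psi)\ge0,\qquad R(\psi)+2\le(r_j+2)(1+\Delta/\zeta)\le(r_j+2)e^{\Delta/\zeta}.$$

The continuous function $(P(\psi)+h_j)/q_j$ is at least $1$ at $\psi=\varphi_j$. Let $\varphi_{j-1}$ be the first angle in $[\varphi_j,\Theta]$ where it equals $1$, or $\Theta$ if there is none. Setting

$$r_{j-1}=R(\varphi_{j-1})/q_j,\qquad P_{j-1}=(P(\varphi_{j-1})+h_j)/q_j$$

gives (B.1) and (B.2).

The angle increments sum to at most $\pi/2$, so multiplying the bounds on $R+2$ yields $r_0+2\le2e^{\pi/(2\zeta)}/Q$. Also $P_0v^{(2)}(\varphi_0)\ge-1$ by (B.1). These facts bound the second coordinate of $\boldsymbol z_0$, and unrolling (B.2) bounds the first:

$$0\le\tau:=-z_0^{(2)}\le r_0+1\le\frac{\zeta w}8,\qquad0\le z_0^{(1)}\le\frac{c(s+1)}Q\le2(s+1).\tag{B.3}$$

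**Step 3: place and recenter.** Take the chain, $X$, and $\ell$ from Def. 3.1. Set

$$\sigma=\frac D{w+z_0^{(1)}},\qquad\boldsymbol p=(\ell+w\sigma,\ \tau\sigma),$$

so that $\boldsymbol p+\sigma\boldsymbol z_0=(\ell+D,0)$. By (R3), (B.3), and the hypotheses on $s$, $w$, and $\eta_T$,

$$\frac{p^{(1)}}\sigma\le w+\lambda^{1/10}\,\frac{w+2s+2}{\eta_T}\le4\lambda^{\nu+1/10}.$$

Since $\mu\le1/(8\lambda)$, $\nu<4/5$, and $\lambda^{-1/10}\le1/w\le\zeta$, it follows that $0\le\mu p^{(2)}\le\mu p^{(1)}\le\zeta\sigma/2$. Hence every point $\boldsymbol g$ of the shifted arc

$$\Gamma=\{\sigma\boldsymbol v(\varphi)-\mu\boldsymbol p:0\le\varphi\le\Theta\}$$

satisfies $g^{(1)}\ge\zeta\sigma/2$ and $-2\sigma\le g^{(2)}\le0$. Add a last coordinate $Y$ and the component

$$\Phi_\Gamma\big((X,Y)-(1+\mu)\boldsymbol p\big).$$

If $X\le\ell$ and $Y=0$, its argument has first coordinate at most $-w\sigma$ and second coordinate in $[-\zeta w\sigma/4,0]$. Its gradient then vanishes by Lem. 3.2(b). So the new function is a chain, and the run is unchanged through time $T$.

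**Step 4: run GD forward.** We claim that $(X,Y)=\boldsymbol p+\sigma\boldsymbol z_j$ at time $T+j$, for $0\le j\le m$. This holds for $j=0$. At such a point, the argument of $\Phi_\Gamma$ is

$$\big[\sigma\boldsymbol v(\varphi_j)-\mu\boldsymbol p\big]+\sigma\big[r_j\boldsymbol e_{\varphi_j}+(P_j-1)\boldsymbol v(\Theta)\big].$$

By Step 1, (B.1), and Lem. 3.2(a), the gradient of $\Phi_\Gamma$ there is the first bracket. Since $X\ge\ell$, (R1) shows that the rest of the chain contributes exactly $\mu(X,Y)$. The terms $\pm\mu\boldsymbol p$ cancel, leaving the total gradient

$$\sigma\big(\mu\boldsymbol z_j+\boldsymbol v(\varphi_j)\big)$$

in the coordinates $(X,Y)$. The claim now follows from (B.2) by induction.

Consequently, $Y_t\le\tau\sigma$ for $t<T'$. Since $\boldsymbol z_m=\boldsymbol v(0)=(\zeta,-1)$, the step $b$ gives $Y_{T'}=\sigma(\tau-1+b+\mu b)$. Take

$$\ell'=(1+\mu)\tau\sigma,\qquad D'=Y_{T'}-\ell'=\sigma(b-1+\mu b-\mu\tau)\ge\sigma(b-2)\ge\sigma b/2,$$

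where we used $\mu\tau\le1$ and $b\ge4$. Then (R2) holds, (R1) follows from Lem. 3.2(c), and (R3) follows from $\ell'b\le4\tau D'\le wD'\le\lambda^{1/10}D'$. Finally, (B.3) gives

$$\frac D\sigma\le w+\frac{c(s+1)}Q\le e^{s/\lambda}\big(e^{\pi\zeta/2}(s+2)+w\big).$$

Together with $D'\ge\sigma(b-2)$, this is the stated bound. □
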